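# Two-Neuron Approximation on Generic Signals of a Flow without Equilibria, and an Entropy Obstruction at Fixed Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The operator approximation theorem of Chen and Chen uses a non-polynomial activation function and lets the number of neurons grow with the accuracy. We ask whether these features are needed when the inputs are the signals observed from a dynamical system. The main results are: (1) For a compact set of initial states containing no equilibrium, and a Baire-generic observable of class $C^r$, $0\le r\le\infty$, *two* neurons and a constant approximate every continuous functional of the signal. The activation may be any continuous function that is monotone and not affine on some interval, such as $\tanh$, ReLU or $x^2$. (2) One monotone neuron is not enough if the initial states include three disjoint compact invariant sets. (3) If the system has positive entropy and the sensors lie on a fixed time grid, then no polynomial activation is universal, whatever the observable and the numbers of neurons and sensors. This follows from an inequality between degree and sampling rate, proved both for uniform approximation and for approximation in probability.

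**Key words:** Approximation theory, operator networks, polynomial activation, generic observable, entropy, sign rank.

## 1 Introduction

The activation functions that give universal approximation on $\mathbf R^n$ are well understood. Cybenko [2] treated continuous sigmoidal functions. Leshno, Lin, Pinkus and Schocken [3] showed that a continuous function qualifies exactly when it is not a polynomial. Chen and Chen [1] proved this for tempered functions and then passed to infinite dimensions. They showed that a continuous functional on a compact set $V\subset C(K)$ is a uniform limit of networks

$$\sum_{i=1}^N c_i\,g\Big(\sum_{j=1}^m \xi_{ij}u(t_j)+\theta_i\Big),\tag{1}$$

which read the input $u$ at finitely many sensors $t_j$, and they deduced a theorem for operators. That theorem underlies DeepONet [4] and has recently been extended to more general input spaces [5], [6].

A polynomial activation fails on every infinite compact subset of $\mathbf R^n$, because its networks lie in a space of finite dimension. This reason disappears in (1), where new sensors are always available. Polynomials still fail if $V$ contains a line segment. But the signals produced by a nonlinear dynamical system usually form a curved set, and for such a set three questions arise. (1) Can a polynomial activation be universal? (2) Can $N$ stay bounded for an ordinary activation? (3) Do the answers change if the signal is sampled at a fixed rate?

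Universal networks of fixed size are known for specially constructed activations [7], [8], and for deeper networks with certain oscillating activations [9]. Volterra series approximate systems with fading memory, with a degree that grows with the accuracy [10]. Takens' theorem [11] says that finitely many samples of a generic observable determine the state, but it does not restrict the map that recovers the state. Theorem 1 below shows that, for any prescribed function of the state and any accuracy, this map can be taken to be two ordinary neurons.

The closest negative results concern degree one. Positive entropy forces infinite spectral multiplicity in $L^2$ (see Rokhlin [12]). Burguet and Shi [13] proved the topological counterpart: the time shifts of finitely many continuous observables cannot span a dense subspace of the continuous functions. Theorems 3 and 4 extend these non-density statements from linear combinations to polynomials of every fixed degree, in quantitative form. We know of no earlier result of this kind for degree two or more.

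Several ideas are borrowed. Reading an arbitrary function from the difference quotients of a generic one goes back to Marcinkiewicz [14], who obtained convergence almost everywhere. To get uniform convergence we use oscillations inside a level set, in the manner of convex integration [15]. The lower bounds count the dimension of a span of products, as Shoup and Smolensky [16] did for arithmetic circuits.

Section 2 fixes the setting. Section 3 proves the two-neuron theorem, and Section 4 the lower bounds. Section 5 applies both to operators and to chaotic flows.

## 2 Notations and Definitions

**Definition 1.** A continuous function $g:\mathbf R\to\mathbf R$ is *admissible* if there is an interval on which it is monotone (not necessarily strictly) and not affine.

Every non-affine $C^1$ function is admissible, including every polynomial of degree at least two. So are ReLU and all continuous monotone sigmoidal functions.

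**Definition 2.** Let $(\Phi_t)_{t\in\mathbf R}$ be a continuous flow on a compact metric space $X$. An *equilibrium* is a point fixed by every $\Phi_t$. For an *observable* $\varphi\in C(X)$, the *signal* with initial state $z$ is

$$u_z(t)=\varphi(\Phi_tz).$$

We write $C^0(X)=C(X)$. Whenever $C^r(X)$ appears with $1\le r\le\infty$, it is understood that $X$ is a compact smooth manifold without boundary and that the flow is smooth.

For compact $Z\subset X$, the set $V=\{u_z|_{[0,1]}:z\in Z\}$ is compact in $C[0,1]$. A continuous functional on $V$ is a continuous function of $z$, so we take our targets in $C(Z)$. Sensors on the whole time axis also fit the setting of [1]: regard $e^{-|t|}u_z(t)$ as a function on the compact interval $[-\infty,\infty]$, and absorb the factors $e^{-|t_j|}$ in the weights.

The following notations will be used.

- $\mathbf T=\mathbf R/2\pi\mathbf Z$. Means over $\mathbf T$ are normalized.
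- $\|\cdot\|$ is the supremum norm.
- $\Delta_h^nu(t)=\sum_{j=0}^n(-1)^{n-j}\binom nj u(t+jh)$.
- A set is *residual* if it contains a countable intersection of open dense sets. Residual subsets of $C^r(X)$ are dense, by Baire's theorem.

## 3 Approximation of Functionals by Two Neurons

We prove two theorems in this section.

**Theorem 1.** *Let $0\le r\le\infty$, and let $Z\subset X$ be a nonempty compact set containing no equilibrium. There is a residual set $\mathcal R\subset C^r(X)$ with the following property. For every $\varphi\in\mathcal R$, every admissible $g$, every $f\in C(Z)$ and every $\epsilon>0$, there are real numbers $c_0,c,\xi,\theta$, an integer $n\ge1$, and $h,t>0$ with $t+nh<\epsilon$, such that*

$$\Big|f(z)-c_0-c\,g\big(\xi\Delta_h^nu_z(0)+\theta\big)-c\,g\big(\xi\Delta_h^nu_z(t)+\theta\big)\Big|<\epsilon\tag{2}$$

*for all $z\in Z$. If $r<\infty$, one can take $n=r+1$, so that at most $2r+4$ sensors are used.*

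**Theorem 2.** *Suppose that a compact set $Z\subset X$ contains three disjoint nonempty compact invariant sets. For every $\varphi\in C(X)$ there is $f\in C(Z)$ with $\|f\|=1$ such that*

$$\sup_{z\in Z}\Big|f(z)-c_0-c\,g\Big(\sum_{j=1}^m\xi_ju_z(t_j)+\theta\Big)\Big|\ge1$$

*for every monotone $g:\mathbf R\to\mathbf R$, every $m$, and all real parameters and sensor times.*

**Remark 1.** The numbers of neurons and sensors in Theorem 1 do not depend on the dimension of $X$, which may be infinite when $r=0$. The sensor positions depend on $f$ and $\epsilon$. For $\varphi\in\mathcal R$, (2) shows that $z\mapsto u_z|_{[0,1]}$ is injective on $Z$, so $V$ is homeomorphic to $Z$.

**Remark 2.** Theorem 1 concerns approximation capability only. It gives no bound on the weights and no stability under measurement noise.

We need some preparation. For $r\ge1$ let $\mathcal D=C^\infty(X)$. For $r=0$ let $\mathcal D$ consist of those $b\in C(X)$ for which $t\mapsto b\circ\Phi_t$ is infinitely differentiable as a map into $C(X)$. In both cases $\mathcal D$ is dense in $C^r(X)$; for $r=0$, mollify along the flow.

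Let $Db$ be the derivative of $b\circ\Phi_t$ at $t=0$. The space $\mathcal D$ is preserved by $D$, by the flow, and by taking smooth functions of finitely many of its elements.

If $z\in Z$, some $b\in\mathcal D$ is not constant on the orbit of $z$. Then $D(b\circ\Phi_t)(z)\neq0$ for some $t$. By compactness, there is $\beta=(\beta_1,\dots,\beta_q)\in\mathcal D^q$ such that

$$v(z):=D\beta(z)\ne0\qquad(z\in Z).$$

On $X\times\mathbf T^q$ define the auxiliary flow

$$\Psi_t(z,s)=(z,\,s+tv(z)).$$

It preserves $Y=Z\times\mathbf T^q$. Let $\mathcal A$ be the space of real trigonometric polynomials in $s$ with coefficients in $\mathcal D$. Its restrictions to $Y$ are dense in $C(Y)$. It is preserved by composition with $\Psi_t$ and by the generator $\partial=v(z)\cdot\nabla_s$. Put

$$\mathcal H=\text{the closure of }\partial\mathcal A\text{ in }C(Y),\qquad \langle P\rangle=\int_0^1P\circ\Psi_t\,dt .$$

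Lemmas 1–3 solve the approximation problem on $Y$ with functions from $\mathcal H$. Lemma 4 shows that the differences of a generic observable reproduce such functions.

**Lemma 1.**

1. *For every $n\ge1$, $\partial^n\mathcal A$ is dense in $\mathcal H$.*
2. *For $P\in C(Y)$ and $t\in\mathbf R$, both $P-P\circ\Psi_t$ and $P-\langle P\rangle$ belong to $\mathcal H$.*
3. *If a closed set $S\subset Y$ contains no complete orbit of $\Psi$, the restrictions of $\partial\mathcal A$ to $S$ are dense in $C(S)$.*

**Proof.** Suppose a signed measure $\mu$ on $Y$ annihilates $\partial^n\mathcal A$. For $Q\in\mathcal A$, the function $t\mapsto\int Q\circ\Psi_t\,d\mu$ is bounded and has zero $n$-th derivative, so it is constant. Thus $\mu$ is invariant. Conversely, an invariant signed measure annihilates $\partial\mathcal A$.

The annihilator of $\partial^n\mathcal A$ is therefore the space of invariant signed measures, for every $n$. The Hahn–Banach theorem gives 1 and 2. It also gives 3, since the support of a nonzero invariant signed measure contains a complete orbit. $\square$

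**Lemma 2.** *Let $H\in\mathcal A$, and let $G\in C(Y\times\mathbf T)$ have mean zero in its last variable. Suppose that, for each $y\in Y$ and almost every $t\in[0,1]$, either $\partial H(\Psi_ty)\ne0$ or $G(\Psi_ty,\cdot)\equiv0$. Then $G_\Lambda(y)=G(y,\Lambda H(y))$ satisfies $\|\langle G_\Lambda\rangle\|\to0$ as $\Lambda\to\infty$.*

**Proof.** By Fejér's theorem it suffices to treat $b(y)e^{ij\Lambda H(y)}$, where $j\neq0$ and $b(y)$ is the $j$-th Fourier coefficient of $G(y,\cdot)$. For $\delta>0$ write

$$b=\frac{\delta b}{\delta+(\partial H)^2}+b_1\,\partial H,\qquad b_1=\frac{b\,\partial H}{\delta+(\partial H)^2}.$$

By hypothesis, the time average of the absolute value of the first term decreases to zero at every point as $\delta\downarrow0$. By Dini's theorem the convergence is uniform.

For fixed $\delta$, approximate $b_1$ uniformly by $b_2\in\mathcal A+i\mathcal A$. Integration by parts in $t$ gives $\|\langle b_2\,\partial H\,e^{ij\Lambda H}\rangle\|=O(1/\Lambda)$. $\square$

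**Lemma 3.** *Let $g\in C(\mathbf R)$ be nondecreasing on $[-1,1]$, with $g(0)=0$ and $g(1)+g(-1)=4$. Let $F:Z\to[1,3]$ be continuous, and regard it as a function on $Y$. For every $\epsilon>0$ there are $P\in\mathcal H$ and $\tau>0$ such that*

$$\|g(P)+g(P\circ\Psi_\tau)-F\|<\epsilon .$$

**Proof.** *Step 1: level curves.* The function $\gamma(t)=g(t)+\epsilon t/4$ is strictly increasing on $[-1,1]$, with $\gamma(0)=0$ and $\gamma(1)+\gamma(-1)=4$. For $x\in[1,3]$ and $w\in[-1,1]$ put

$$a(x,w)=\gamma^{-1}\Big(\frac x2+w\Big(\frac x2-\gamma(-1)\Big)\Big).$$

The argument of $\gamma^{-1}$ lies between $\gamma(-1)$ and $x-\gamma(-1)<\gamma(1)$. So $a$ is continuous, has values in $[-1,1]$, and satisfies

$$|g(a(x,w))+g(a(x,-w))-x|\le\epsilon/2.\tag{3}$$

Let $\bar a(x,w)=\frac12\big(a(x,w)+a(x,-w)\big)$. Since $a(x,0)>0$, $a(x,-1)=-1$ and $a(x,1)<1$, we have

$$\bar a(x,0)>0>\bar a(x,\pm1).$$

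We claim that, for every $\eta>0$, there are a continuous $w:Y\to[-1,1]$ and $\tau>0$ with

$$\|w\circ\Psi_\tau+w\|<\eta,\qquad \|\langle\bar a(F,w)\rangle\|<\eta.\tag{4}$$

The function $w$ will be a fast wave whose amplitude is switched on and off.

*Step 2: the amplitude.* Let $\kappa(\sigma)=\max\{-1,\min\{1,K\sin\sigma\}\}$. This function is $K$-Lipschitz, and $\kappa(\sigma+\pi)=-\kappa(\sigma)$. For $0\le\alpha\le1$, let $B(x,\alpha)$ be the mean of $\bar a(x,\alpha\kappa(\sigma))$ over $\sigma\in\mathbf T$. As $K\to\infty$, $B(x,1)\to\bar a(x,1)$ uniformly. Fix $K$ so that $B(x,0)>0>B(x,1)$ on $[1,3]$, and set

$$\varrho(x)=\frac{B(x,0)}{B(x,0)-B(x,1)},\qquad \varrho^*=\max_{[1,3]}\varrho<1 .$$

Then $(1-\varrho(x))B(x,0)+\varrho(x)B(x,1)=0$. Define a continuous function on $[1,3]\times\mathbf T$ by

$$\alpha(x,\sigma)=\min\{1,\,L(\pi\varrho(x)-|\sigma|)_+\},\qquad|\sigma|\le\pi.$$

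Fix $L$ so large that the mean of $B(x,\alpha(x,\sigma))$ over $\sigma$ has absolute value less than $\eta/4$ for all $x$.

Let $H_0(z,s)=\sum_{j=1}^q2^j\cos s_j$. This function is not constant on any orbit in $Y$. Indeed, if $\omega=\max_j|v_j(z)|>0$, the coefficient of $e^{i\omega t}$ in $H_0(z,s+tv(z))$ is a nonempty sum of complex numbers whose moduli are distinct powers of two, so it is nonzero. By analyticity in $t$, the zeros of $\partial H_0$ on each orbit are isolated. Hence Lemma 2 applies to $H_0$ and every $G$ of mean zero.

Choose a continuous $\chi\ge0$ on $\mathbf T$ that has mean one and vanishes on the arc $E=[-\pi\varrho^*,\pi\varrho^*]$. Apply Lemma 2 to $B(F,\alpha(F,\sigma))$ minus its mean, and to $\chi-1$. For a large $\Lambda$, the amplitude $A=\alpha(F,\Lambda H_0)$ satisfies

$$\|\langle B(F,A)\rangle\|<\eta/2,\tag{5}$$

and $\langle\chi(\Lambda H_0)\rangle>0$ everywhere. The closed set

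$$S=\{y\in Y:\Lambda H_0(y)\in E \bmod 2\pi\}$$

therefore contains no complete orbit. Also, $A=0$ outside $S$.

*Step 3: the fast wave.* By Lemma 1(3), choose $H\in\mathcal A$ with

$$|\partial H-1|<\min\{1,\eta/(2\pi K)\}\quad\text{on }S.$$

Put $w=A\,\kappa(\Lambda'H)$ and $\tau=\pi/\Lambda'$. As $\Lambda'\to\infty$,

$$w\circ\Psi_\tau-A\,\kappa(\Lambda'H+\pi\,\partial H)\to0$$

uniformly. Moreover $|A\,\kappa(\Lambda'H+\pi\,\partial H)+w|\le\eta/2$, both on $S$ and outside it. This gives the first inequality in (4) for large $\Lambda'$.

The function

$$G(y,\sigma)=\bar a\big(F(y),A(y)\kappa(\sigma)\big)-B\big(F(y),A(y)\big)$$

has mean zero in $\sigma$ and vanishes for $y\notin S$, while $\partial H\ne0$ on $S$. Lemma 2 and (5) give the second inequality in (4) for large $\Lambda'$.

*Step 4: the function $P$.* Put $P_0=a(F,w)$ and

$$P=\tfrac12(P_0-P_0\circ\Psi_\tau)+\bar a(F,w)-\langle\bar a(F,w)\rangle .$$

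Lemma 1(2) shows that $P\in\mathcal H$. Below, $o(1)$ denotes a function tending uniformly to zero as $\eta\to0$. Since $F\circ\Psi_\tau=F$ and $a$ is uniformly continuous, (4) gives $P_0\circ\Psi_\tau=a(F,-w)+o(1)$. Consequently

$$P=a(F,w)+o(1),\qquad P\circ\Psi_\tau=a(F,-w)+o(1).$$

For small $\eta$, the lemma follows from (3) and the uniform continuity of $g$ on $[-2,2]$. $\square$

For a function $P$ of $(z,s)$, write $P_{[\lambda]}(z)=P(z,\lambda\beta(z))$.

**Lemma 4.** *There is a residual set $\mathcal R\subset C^r(X)$ with the following property. For all $\varphi\in\mathcal R$, $P\in\mathcal H$ and $\tau,\epsilon>0$, there are $\lambda,h,t>0$, $\xi\in\mathbf R$ and $n\ge1$ such that $t+nh<\epsilon$ and, for all $z\in Z$,*

$$|\xi\Delta_h^nu_z(0)-P_{[\lambda]}(z)|<\epsilon,\qquad|\xi\Delta_h^nu_z(t)-(P\circ\Psi_\tau)_{[\lambda]}(z)|<\epsilon.\tag{6}$$

*If $r<\infty$, one can take $n=r+1$.*

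**Proof.** Let $U(P,\tau,\epsilon)$ be the set of $\varphi$ for which such parameters exist, with $n=r+1$ if $r$ is finite. Since $Z$ is compact, this set is open.

To prove that it is dense, fix $\varphi_0\in\mathcal D$. Let $\rho=r$ if $r<\infty$, and let $\rho$ be an arbitrary positive integer otherwise. It suffices to approximate $\varphi_0$ in the $C^\rho$ norm by elements of $\mathcal D\cap U(P,\tau,\epsilon)$.

Put $n=\rho+1$. By Lemma 1(1), there is $Q\in\mathcal A$ with $|\partial^nQ-P|<\epsilon/2$ on $Y$. The chain rule gives, on all of $X$,

$$\|Q_{[\lambda]}\|_{C^\rho}=O(\lambda^\rho),\qquad D^nQ_{[\lambda]}=\lambda^n(\partial^nQ)_{[\lambda]}+O(\lambda^{n-1}).$$

Set

$$\varphi=\varphi_0+\lambda^{-\rho-1/2}Q_{[\lambda]}.$$

As $\lambda\to\infty$, we have $\varphi\to\varphi_0$ in $C^\rho$ and

$$\lambda^{-1/2}D^n\varphi=(\partial^nQ)_{[\lambda]}+O(\lambda^{-1/2})\quad\text{on }X.$$

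Take $t=\tau/\lambda$. Uniformly in $z$, we have $\Phi_tz\to z$ and $\lambda\beta(\Phi_tz)-\lambda\beta(z)\to\tau v(z)$. Hence

$$\lambda^{-1/2}(D^n\varphi)\circ\Phi_t-\big((\partial^nQ)\circ\Psi_\tau\big)_{[\lambda]}\to0$$

uniformly. Now fix a large $\lambda$. As $h\to0$, $h^{-n}\Delta_h^nu_z(t')\to D^n\varphi(\Phi_{t'}z)$ uniformly in $z$ and $t'$. So for small $h$ and $\xi=\lambda^{-1/2}h^{-n}$, both (6) and $t+nh<\epsilon$ hold. This proves density.

Let $\mathcal R$ be the intersection of the sets $U(P,\tau,\epsilon)$ over $P$ in a countable dense subset of $\mathcal H$ and over positive rational $\tau,\epsilon$. The map $(P,\tau)\mapsto P\circ\Psi_\tau$ is continuous into $C(Y)$, so $\mathcal R$ is contained in every $U(P,\tau,\epsilon)$. $\square$

**Proof of Theorem 1.** Take $\mathcal R$ from Lemma 4. A continuous function that satisfies the midpoint equation on an interval is affine there. So there are $\theta$ and $b>0$ such that $g$ is monotone on $[\theta-b,\theta+b]$ and

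$$\Gamma=g(\theta+b)+g(\theta-b)-2g(\theta)\ne0.$$

For one choice of sign, $\tilde g(x)=4\big(g(\theta\pm bx)-g(\theta)\big)/\Gamma$ satisfies the hypotheses of Lemma 3.

Choose $C>\|f\|$ and put $F=2+f/C$. Lemma 3 gives $P\in\mathcal H$ and $\tau>0$ with

$$\|\tilde g(P)+\tilde g(P\circ\Psi_\tau)-F\|<\frac{\epsilon}{2C}.$$

This holds in particular at the points $(z,\lambda\beta(z))$, for every $\lambda$ and every $z\in Z$. Apply Lemma 4 with a sufficiently small tolerance, not exceeding $\epsilon$. Since $\tilde g$ is uniformly continuous on bounded intervals, we obtain

$$\big|\tilde g(\xi\Delta_h^nu_z(0))+\tilde g(\xi\Delta_h^nu_z(t))-F(z)\big|<\epsilon/C\qquad(z\in Z).$$

Multiplying by $C$ and expressing $\tilde g$ through $g$ gives (2). $\square$

**Proof of Theorem 2.** Choose invariant probability measures $\mu_1,\mu_2,\mu_3$ on the three sets $Z_1,Z_2,Z_3$, numbered so that

$$\int\varphi\,d\mu_1\le\int\varphi\,d\mu_2\le\int\varphi\,d\mu_3.$$

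Take $f\in C(Z)$ of norm one, equal to $1$ on $Z_2$ and to $-1$ on $Z_1\cup Z_3$. Put $\ell(z)=\sum_j\xi_ju_z(t_j)$.

Suppose the error is less than one. By monotonicity, the values of $\ell$ on $Z_2$ are all greater, or all smaller, than its values on $Z_1\cup Z_3$. Then $\int\ell\,d\mu_2$ is strictly greater, or strictly smaller, than both other integrals. This is impossible, because $\int\ell\,d\mu_i=(\sum_j\xi_j)\int\varphi\,d\mu_i$. $\square$

## 4 Lower Bounds at a Fixed Sampling Rate

The sensors in Theorem 1 come arbitrarily close together. We now confine them to a grid, while allowing any number of them at any distance in time.

Let $T:X\to X$ be invertible, and let $\varphi_1,\dots,\varphi_p$ be real functions on $X$. Denote by $\mathcal P_d$ the space of all polynomials of degree at most $d$ in finitely many of the functions

$$\varphi_i\circ T^j,\qquad1\le i\le p,\quad j\in\mathbf Z.$$

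A flow sampled $p$ times per unit of time corresponds to $T=\Phi_1$ and $\varphi_i=\varphi\circ\Phi_{i/p}$. If $g$ is a polynomial of degree $d$, every network (1) with sensors on this grid belongs to $\mathcal P_d$.

A *rational function of degree at most $d$* will mean a quotient $P/Q$, where $P\in\mathcal P_{d_1}$, $Q\in\mathcal P_{d_2}$, $d_1+d_2\le d$, and $Q$ has no zero on $X$. Elements of $\mathcal P_d$ are included.

**Theorem 3.** *Let $T$ be a homeomorphism of a compact metric space $X$ with positive topological entropy. There are $\delta>0$ and a continuous $\psi:X\to[-1,1]$, depending only on $(X,T)$, with the following property. Let $p,k,d\ge1$, and let $\varphi_1,\dots,\varphi_p$ be arbitrary. Suppose that each of the functions*

$$f_S=\prod_{j\in S}\psi\circ T^j,\qquad S\subset\{0,\dots,k-1\},$$

*is at uniform distance less than $1$ from some rational function of degree at most $d$. Then*

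$$2^{\delta k/2}\le\Big(e\Big(1+\frac{pk}{d}\Big)\Big)^{d}.\tag{7}$$

*In particular, for any given $d$ and observables, some continuous function of norm one is approximated by these rational functions no better than by zero.*

**Theorem 4.** *Let $T$ be an invertible measure-preserving transformation of a probability space $(X,\mu)$. Let $\alpha$ be a finite measurable partition with entropy rate $\eta=h_\mu(T,\alpha)>0$, let $\varphi_1,\dots,\varphi_p$ be measurable, and let $k,d\ge1$. Suppose that the indicator of every atom of $\bigvee_{j=0}^{k-1}T^{-j}\alpha$ is a limit in probability of elements of $\mathcal P_d$. Then*

$$e^{\eta k}\le\Big(e\Big(1+\frac{pk}{d}\Big)\Big)^{d}.\tag{8}$$

*In particular, for no $d$ is $\mathcal P_d$ dense in probability, or $\mathcal P_d\cap L^2(\mu)$ dense in $L^2(\mu)$.*

**Remark 3.** Neither inequality involves the number of sensors. Neither comes from a loss of information: both hold even if $(\varphi_1,\dots,\varphi_p)$ is injective on $X$.

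**Remark 4.** Inequality (7) says that

$$p\ge\frac dk\Big(e^{-1}2^{\delta k/(2d)}-1\Big).\tag{9}$$

For general observables, this exponential dependence on $k/d$ is optimal up to the constant in the exponent. Take as observables the $2^{\lceil k/d\rceil}$ functions $f_S$ with $S\subset\{0,\dots,\lceil k/d\rceil-1\}$. Then every $f_S$ in Theorem 3 is a product of at most $d$ shifted observables.

**Remark 5.** With zero entropy, every positive integer occurs as the least universal degree. Let $X=\mathbf T$, $\Phi_tz=z+t$, and $\varphi(z)=\sum_{n\in I}2^{-|n|}e^{inz}$, where $I=-I\subset\mathbf Z$. The integers are dense modulo $2\pi$, so integer and real translates of $\varphi$ have the same closed complex span, namely that of $\{e^{inz}:n\in I\}$. Hence $\mathcal P_j$ is dense exactly when every integer is a sum of at most $j$ elements of $I$.

For $I=\mathbf Z$ the least such $j$ is $1$. For $I=\{n\equiv\pm1\bmod(2d+1)\}$ with $d\ge2$, it is $d$. Taking $d=3$ and $g(x)=x^2$ also shows that Theorem 1 can fail for an observable whose signals determine the state.

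The first two lemmas below are known.

**Lemma 5** (Huang and Ye [17], Kerr and Li [18]). *If a homeomorphism $T$ of a compact metric space has positive topological entropy, there are disjoint closed sets $A_1,A_{-1}$ and a set $I\subset\mathbf Z$ of positive density such that*

$$\bigcap_{j\in J}T^{-j}A_{\sigma_j}\ne\emptyset\quad\text{for every }\sigma\in\{-1,1\}^J\tag{10}$$

*and every finite $J\subset I$.*

**Lemma 6** (Forster [19]). *Let $M$ be an $N\times N$ matrix with entries $\pm1$. A real matrix $W$ with $W_{ij}M_{ij}>0$ for all $i,j$ has rank at least $N/\|M\|_{\ell^2\to\ell^2}$. If the rows of $M$ are orthogonal, this bound equals $\sqrt N$.*

The next lemma removes the number of sensors from the problem. Shifted copies of an approximant share most of their sensors, so a long product of such copies depends on few variables per factor.

**Lemma 7.** *Let $\mathcal F\subset\mathcal P_d$ be finite. Let $R_n$ be the dimension of the span of all products*

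$$\prod_{b=0}^{n-1}P_b\circ T^{bk},\qquad P_b\in\mathcal F\cup\{1\}.$$

*Then $\limsup_{n\to\infty}R_n^{1/n}\le\big(e(1+pk/d)\big)^d$.*

**Proof.** The members of $\mathcal F$ use only times in some interval $[-m,m]$. Each product is a polynomial of degree at most $dn$ in one common set of at most $p(nk+2m)$ variables. Hence

$$R_n\le\binom{p(nk+2m)+dn}{dn}\le\Big(e\Big(1+\frac{p(nk+2m)}{dn}\Big)\Big)^{dn}.$$

Take $n$-th roots and let $n\to\infty$ with $m$ fixed. $\square$

**Proof of Theorem 3.** Take $A_1,A_{-1},I$ from Lemma 5, and let $\delta$ be the density of $I$. Choose a continuous $\psi:X\to[-1,1]$ equal to $\pm1$ on $A_{\pm1}$.

Suppose $\|f_S-P_S/Q_S\|<1$ for each $S$. Then $W_S=P_SQ_S$ belongs to $\mathcal P_d$, and $W_Sf_S>0$ wherever $|f_S|=1$. Let $\mathcal F$ be the finite family of all $W_S$.

For each $n$, some interval of $nk$ integers contains at least $\delta nk$ elements of $I$. Property (10) is unchanged by translating $J$. So it holds for a set $J\subset\{0,\dots,nk-1\}$ with $|J|\ge\delta nk$. For each $\sigma\in\{-1,1\}^J$, choose a point $z_\sigma$ in the intersection (10).

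For $E\subset J$ and $0\le b<n$, let $S_b(E)=(E-bk)\cap\{0,\dots,k-1\}$. Form the square matrix

$$W(\sigma,E)=\prod_{b=0}^{n-1}W_{S_b(E)}(T^{bk}z_\sigma).$$

Its rank is at most $R_n$. Since

$$f_{S_b(E)}(T^{bk}z_\sigma)=\prod_{j\in S_b(E)}\sigma_{bk+j}=\pm1,$$

the sign of $W(\sigma,E)$ is $\prod_{j\in E}\sigma_j$. These signs form the Walsh–Hadamard matrix of order $2^{|J|}$. Lemma 6 gives $R_n\ge2^{\delta nk/2}$, and Lemma 7 gives (7).

For fixed $p$ and $d$, (7) fails when $k$ is large. Some $f_S$ then has distance at least one from every rational function of degree at most $d$. As $\|f_S\|\le1$, the last assertion follows. $\square$

**Proof of Theorem 4.** Let $C_1,\dots,C_\nu$ be the atoms in the statement, and fix $0<\epsilon<1/2$. Choose $\mathcal F=\{P_1,\dots,P_\nu\}\subset\mathcal P_d$ such that

$$B=\Big\{z:\sum_{i=1}^\nu|P_i(z)-1_{C_i}(z)|\ge\epsilon\Big\}$$

has measure less than $\epsilon$. Given $n$, put

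$$J(z)=\{0\le b<n:T^{bk}z\notin B\}.$$

For $b\in J(z)$, let $\omega_b(z)$ be the index of the atom containing $T^{bk}z$.

Fix a value $J$ of $J(z)$. Let $\Omega_J$ be the set of words $(\omega_b(z))_{b\in J}$ that occur with $J(z)=J$, and choose such a point $z_\omega$ for each $\omega\in\Omega_J$. The matrix

$$M(\omega,\omega')=\prod_{b\in J}P_{\omega'_b}(T^{bk}z_\omega),\qquad\omega,\omega'\in\Omega_J,$$

has rank at most $R_n$. Its diagonal entries are at least $(1-\epsilon)^n$. Each row has $\ell^1$ norm, and hence $\ell^2$ norm, at most $(1+\epsilon)^n$.

We use the standard inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\sum M(\omega,\omega')^2$, which follows by applying Cauchy–Schwarz to the singular values (compare [20]). It yields

$$|\Omega_J|\le R_n\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{2n}.\tag{11}$$

The atom of $\bigvee_{j<nk}T^{-j}\alpha$ containing $z$ is determined by three data: the set $J(z)$, the word $\omega(z)$, and the indices of the atoms containing $T^{bk}z$ for $b\notin J(z)$.

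The first has entropy at most $nH_2(\epsilon)$, where $H_2(\epsilon)=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$. The conditional entropy of the second is at most the logarithm of the right side of (11). That of the third is at most $\epsilon n\log\nu$, because the expected number of $b\notin J(z)$ is at most $\epsilon n$. Thus

$$\eta nk\le H_\mu\Big(\bigvee_{j=0}^{nk-1}T^{-j}\alpha\Big)\le\log R_n+n\Big(H_2(\epsilon)+2\log\frac{1+\epsilon}{1-\epsilon}+\epsilon\log\nu\Big).$$

Divide by $n$, let $n\to\infty$ using Lemma 7, and then let $\epsilon\to0$. This proves (8). The last assertion follows because (8) fails for large $k$. $\square$

## 5 Application to Operators and Chaotic Systems

In Theorem 5 of [1], each output neuron is multiplied by a network of $M$ neurons that reads the input, and $M$ depends on the operator and on the accuracy. For the signals of Theorem 1 this dependence can be removed.

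**Theorem 5.** *Let $Z$ and $\varphi\in\mathcal R$ be as in Theorem 1, and put $V=\{u_z|_{[0,1]}:z\in Z\}$. Let $K_2$ be a compact subset of a Euclidean space, and let $G:V\to C(K_2)$ be continuous. Let $g$ be admissible, and let $g_1$ be continuous and not a polynomial. For every $\epsilon>0$ there are $N$, $m$, sensors $t_j\in[0,1]$ and network parameters such that*

$$\Big|G(u)(y)-\sum_{k=1}^N\sum_{i=1}^{3}c_i^k\,g\Big(\sum_{j=1}^m\xi^k_{ij}u(t_j)+\theta_i^k\Big)\,g_1(\omega_k\cdot y+\zeta_k)\Big|<\epsilon$$

*for all $u\in V$ and $y\in K_2$. The weights $\xi^k_{3j}$ are zero.*

**Proof.** The set $G(V)$ is compact, and $g_1$ is a Tauber–Wiener function in the sense of [1], by [3]. Theorem 3 of [1] therefore gives $\omega_k$, $\zeta_k$ and continuous functionals $f_k$ on $V$ with

$$\Big|G(u)(y)-\sum_{k=1}^Nf_k(u)\,g_1(\omega_k\cdot y+\zeta_k)\Big|<\epsilon/2.$$

Let $L=1+\sum_k\max_{y\in K_2}|g_1(\omega_k\cdot y+\zeta_k)|$. Apply Theorem 1 to each function $z\mapsto f_k(u_z)$, with tolerance $\min\{1,\epsilon/(2L)\}$, and take the union of the sensor sets. Each constant $c_0$ is supplied by a third neuron with zero weights and a threshold at which $g\ne0$. $\square$

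If $g$ is admissible and not a polynomial, we may take $g_1=g$. This is the architecture of [1] with $M=3$.

The positive and negative results can hold for the same signals. Consider a smooth flow on a compact manifold without boundary that has no equilibrium, has at least three periodic orbits, and has positive topological entropy. The geodesic flow of a closed hyperbolic surface is an example. Take $Z=X$ and $\varphi$ in the residual subset $\mathcal R$ of $C^\infty(X)$. By Remark 1, the continuous functionals of the signal are exactly the elements of $C(X)$. Theorems 1–3 give the following.

1. With freely placed sensors and an additive constant, the least number of $\tanh$ or ReLU neurons that is universal is exactly two.
2. With freely placed sensors and an additive constant, two neurons with $g(x)=x^2$, or with $g(x)=1/(1+x^2)$, are universal.
3. With sensors in $p^{-1}\mathbf Z$, for any fixed $p$, no polynomial activation is universal at any fixed depth, even with unlimited width.
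4. On the same grid, no fixed number $N$ of neurons with $g(x)=1/(1+x^2)$ is universal, since such a network is a rational function of degree at most $4N$.

By (9), the sampling rate that quadratic networks need in order to approximate all $f_S$, $S\subset\{0,\dots,k-1\}$, with error below one grows at least exponentially in $k$.

## 6 Conclusion

For generic signals of a flow, away from equilibria, the approximation of functionals needs neither a non-polynomial activation nor a growing number of neurons. Two admissible neurons and a constant suffice, and for monotone activations this number is in general the least possible.

At a fixed sampling rate, positive entropy excludes every bounded polynomial degree, uniformly and in probability, and every bounded rational degree in the uniform norm. These lower bounds do not cover $\tanh$ or ReLU. We leave open whether a fixed number of such neurons, with unrestricted weights and sensors on a fixed grid, can be universal for a system of positive entropy.
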